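\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\PW}{P_{\mathrm{W}}}
\newcommand{\CPI}{C_{\mathrm{PI}}}

\begin{document}
\title{\bf Linear Relaxation Time of the Wolff Dynamics for All Zero-Field Ising Ferromagnets and Application to the Condensation of Eigen Microstate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wolff dynamics is a standard algorithm for simulating the Ising model. We prove that, for every zero-field Ising ferromagnet with $N$ spins, its relaxation time is at most $CN$ steps, where $C$ is an absolute constant. The graph, the nonnegative couplings and the positive temperature are arbitrary. The order $N$ is attained at infinite temperature, so no ferromagnetic interaction increases the relaxation time by more than a constant factor. It follows that, when relaxation time is counted in spin updates, the Wolff dynamics is at least as fast as any reversible single-spin dynamics, up to an absolute constant. The proof explores one cluster in continuous time and rests on an identity for a third cumulant. As an application, we consider the sample covariance matrix of $M$ stationary Wolff samples. When $M/N\to\infty$, condensation of eigen microstate is equivalent to long-range order along any sequence of zero-field ferromagnets, and this condition on $M$ cannot be weakened in general.
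\end{abstract}

\section{Introduction}
The ferromagnetic Ising model is the basic testing ground for Markov chain Monte Carlo methods. Single-spin dynamics become slow near its critical point and can be exponentially slow at lower temperatures. The algorithms of Swendsen and Wang \cite{SW} and of Wolff \cite{Wolff} avoid this in practice by flipping whole Fortuin--Kasteleyn clusters. A step of the Wolff dynamics flips just one cluster, that of a uniformly chosen site. It is natural to ask how many such steps are needed to decorrelate the system, and whether a phase transition can make that number larger.

Sharp answers have been confined to special cases. The Wolff dynamics on the Ising chain was studied by Krapivsky \cite{Kra}. Cui and Gong \cite{CG} proved log-Sobolev and Poincar\'e inequalities on the cycle of length $N$, with constants equal to $N$ times a doubly exponential function of the coupling. Their proof keeps only the single-spin flips of the Wolff dynamics and compares them with the Glauber dynamics, so it cannot give a good bound where the Glauber dynamics is slow. For general graphs, a polynomial bound can be deduced from results on other chains. Building on Jerrum and Sinclair \cite{JS}, Guo and Jerrum \cite{GJ} proved polynomial mixing of the random-cluster dynamics. Feng, Guo and Zhang \cite{FGZ} recently improved this, and their result gives relaxation time $O(N|E|)$ on a graph with edge set $E$ and constant coupling. Together with Ullrich's comparison \cite{Ull}, it yields a relaxation time $O(N^2|E|)$ for the Wolff dynamics (Remark~\ref{rem:earlier}). To our knowledge this is the best general bound that follows from the literature. It is of order $N^3$ on lattices.

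In this paper we obtain the optimal general bound, up to a constant. For every zero-field ferromagnetic Ising measure $\mu$ and every function $f$, we prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eq:intro}
\Var_\mu(f)\le K\,\E\sum_{C}|C|\,\big(f(\sigma)-f(\sigma^C)\big)^2,\qquad K=35000 .
\end{equation}
The sum is over the Fortuin--Kasteleyn clusters, and $\sigma^C$ is $\sigma$ with the cluster $C$ flipped. Equivalently, the relaxation time of the Wolff dynamics is at most $2KN$. At infinite temperature the dynamics is the simple random walk on the hypercube, whose relaxation time is $N/2$. Thus, up to a constant factor, independent spins are the slowest case. In particular the bound holds at and below the critical temperature in every dimension. Large clusters make a step expensive, but even after accounting for this, the Wolff dynamics is at least as fast as any reversible single-spin dynamics, up to a constant (Corollary~\ref{cor:work}).

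The proof uses neither canonical paths nor a comparison with a local chain. We explore one cluster in continuous time and follow the conditional law of the spins. The variance that this exploration explains is rewritten exactly as the covariance of $f$ with a linear function of the unexplored spins. That function changes sign when the unexplored spins are flipped, so it pairs only with the Wolff increment of $f$. Its size is controlled through its third cumulant, which vanishes at both ends of the exploration.

Several ingredients have precedents. The exploration is a localization scheme in the sense of Chen and Eldan \cite{CE}. Chen, Ju, Miao, Yin and Zhang \cite{CJMYZ} used a related scheme, which reveals bonds, to prove optimal mixing of the Swendsen--Wang dynamics with an external field on bounded-degree graphs. Compensated counts of the open bonds of a cluster go back to Aizenman, Kesten and Newman \cite{AKN}. The third cumulant is the quantity in the Griffiths--Hurst--Sherman inequality \cite{GHS}, although we do not use that inequality. The passage from third to second moments is a stopping-time argument in the style of Burkholder and Gundy \cite{BG}.

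As an application we treat the condensation of eigen microstate observed in the simulations \cite{Hu,Sun}. For the cycle at a fixed positive temperature, it was shown in \cite{CG} that the largest eigenvalue of the sample covariance matrix of $M$ stationary Wolff samples vanishes when $M/N^2\to\infty$. We show, for all zero-field ferromagnets, that $M/N\to\infty$ suffices to determine the whole spectrum, and that the largest eigenvalue then vanishes exactly when there is no long-range order.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:wolff} constructs the exploration, proves \eqref{eq:intro} and derives its consequences for the dynamics. Section~\ref{sec:app} contains the application.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $[N]=\{1,\dots,N\}$ and $\Omega=\{-1,+1\}^N$. A \emph{ferromagnet} is a family of couplings $J_{ij}=J_{ji}\in[0,\infty)$, $i\ne j$. The inverse temperature is absorbed in the couplings, and there is no external field. The Gibbs measure is
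\[
\mu(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad\sigma\in\Omega .
\]
We write $\pi(g)$ for the mean of $g$ under a measure $\pi$. For $A\subset[N]$, let $\sigma^A$ be $\sigma$ with the spins in $A$ flipped, and put $\nabla_Af(\sigma)=f(\sigma)-f(\sigma^A)$. The susceptibilities are
\[
\chi_i=\sum_{j=1}^N\mu(\sigma_i\sigma_j),\qquad \chi=\frac1N\sum_{i=1}^N\chi_i .
\]
We use Griffiths' inequalities \cite[Chapter 3]{FV}: if $\pi$ is an Ising measure with nonnegative couplings and nonnegative external fields, then
\begin{equation}\label{eq:griffiths}
\pi(\sigma_i)\ge0,\qquad \Cov_\pi(\sigma_i,\sigma_j)\ge0 .
\end{equation}

The Edwards--Sokal coupling \cite{ES} is the following law $\PP$ of a pair $(\sigma,\omega)$. Draw $\sigma$ from $\mu$. Declare each pair $\{i,j\}$ with $\sigma_i=\sigma_j$ open with probability $1-e^{-2J_{ij}}$, independently, and let $\omega$ be the set of open pairs. Then
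\[
\PP(\sigma,\omega)\propto\prod_{\{i,j\}\in\omega}(e^{2J_{ij}}-1)\,\I_{\{\sigma_i=\sigma_j\}} .
\]
The connected components of $([N],\omega)$ are called clusters, and $C_v$ is the cluster of $v$. The product formula gives two standard properties.
\begin{itemize}
\item[(P1)] Given $\omega$, the clusters carry independent uniform signs. In particular $\E|C_i|=\chi_i$.
\item[(P2)] Given $C_v=A$ and $\sigma_v$, the restriction of $(\sigma,\omega)$ to $[N]\setminus A$ is the Edwards--Sokal coupling of the ferromagnet $(J_{ij})_{i,j\notin A}$.
\end{itemize}

\subsection{The Poincar\'e inequality}
For a Markov kernel $P$ that is reversible with respect to $\mu$, let
\[
\mathcal E_P(f)=\frac12\sum_{\sigma,\eta\in\Omega}\mu(\sigma)P(\sigma,\eta)\big(f(\sigma)-f(\eta)\big)^2 .
\]
\begin{definition}
The Poincar\'e constant, or relaxation time, $\CPI(P)$ is the smallest constant such that $\Var_\mu(f)\le\CPI(P)\,\mathcal E_P(f)$ for all $f:\Omega\to\mathbb R$.
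\end{definition}
Thus $1-1/\CPI(P)$ is the second largest eigenvalue of $P$.

\section{The Wolff dynamics and the Poincar\'e inequality}\label{sec:wolff}
\subsection{The Wolff dynamics}
From a configuration $\sigma$, one step of the Wolff dynamics proceeds as follows.
\begin{enumerate}
\item Choose $v\in[N]$ uniformly.
\item Draw $\omega$ from $\PP(\cdot\mid\sigma)$. Only the cluster $C_v$ needs to be generated.
\item Move to $\sigma^{C_v}$.
\end{enumerate}
By (P1), its kernel $\PW$ is reversible with respect to $\mu$. A cluster $C$ is chosen with probability $|C|/N$, so
\begin{equation}\label{eq:dirichlet}
\mathcal E_{\PW}(f)=\frac1{2N}\,\E\sum_{C}|C|\,(\nabla_Cf)^2 ,
\end{equation}
where the sum is over the clusters of $\omega$.

\subsection{Exploration of one cluster}\label{sec:explore}
Fix a site $v$. Throughout Sections~\ref{sec:explore} and~\ref{sec:cumulant} we condition on $\sigma_v=+1$, and we write $\PP^+$ and $\E^+$ for the conditional law and expectation.

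Let $\xi_{ij}$ be exponential variables of rate $2$, one for each pair, independent of each other and of $\sigma$. We realize $\omega$ by opening $\{i,j\}$ when $\sigma_i=\sigma_j$ and $\xi_{ij}\le J_{ij}$. The exploration maintains a set $A_t$ and scanned lengths $\ell_{ij}(t)\in[0,J_{ij}]$, starting from $A_0=\{v\}$ and $\ell\equiv0$. It takes the first pair $(y,x)$, in a fixed order, with $y\in A_t$, $x\notin A_t$ and $\ell_{yx}<J_{yx}$, and it increases $\ell_{yx}$ at unit speed. If $\ell_{yx}$ reaches $\xi_{yx}$ and $\sigma_x=+1$, then $x$ is added to $A_t$. The exploration stops at the first time $T$ at which no such pair remains. Then
\[
T\le\sum_{i<j}J_{ij},\qquad A_T=C_v .
\]
All processes are stopped at $T$, and time integrals without limits are over $(0,T]$.

Let $(\F_t)$ be the completed natural filtration of $(A_t)$. Let $x_t$ be the outer endpoint of the pair being scanned just before time $t$. This process is predictable. Put $W_t=|A_t|$. In the larger filtration $(\mathcal G_t)$ generated by $\F_t$ and the whole configuration $\sigma$, the counting process $W$ has intensity $2\,\I_{\{\sigma_{x_t}=+1\}}=1+\sigma_{x_t}$ on $(0,T]$.

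Let $\mu_t$ be the conditional law of $\sigma$ given $\F_t$. For $0<t\le T$ define
\[
r_t=1+\mu_{t-}(\sigma_{x_t}),\qquad \nu_t=\mu_{t-}(\,\cdot\mid\sigma_{x_t}=+1),\qquad dQ_t=dW_t-r_t\,dt .
\]
Then $r$ is the $(\F_t)$-intensity of $W$, so $Q$ is an $(\F_t)$-martingale. For every $g:\Omega\to\mathbb R$,
\begin{equation}\label{eq:tilt}
\Cov_{\mu_{t-}}(g,\sigma_{x_t})=r_t\big(\nu_t(g)-\mu_{t-}(g)\big).
\end{equation}
We use only the elementary calculus of counting processes \cite{Bre}. The time horizon, the number of jumps and all integrands below are bounded, so every local martingale that occurs is a martingale.

\begin{lemma}\label{lem:posterior}
Under $\mu_t$, the spins in $A_t$ equal $+1$. The other spins form an Ising model with couplings $J$ and external field
\[
h_t(x)=\sum_{y\in A_t}\big(J_{yx}-\ell_{yx}(t)\big)\ge0 .
\]
In particular $1\le r_t\le2$, and $\mu_T$ is invariant under flipping all spins outside $A_T$. Moreover, for every $g:\Omega\to\mathbb R$,
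\begin{equation}\label{eq:filter}
d\mu_t(g)=\big(\nu_t(g)-\mu_{t-}(g)\big)\,dQ_t .
\end{equation}
\end{lemma}
\begin{proof}
As a function of $\sigma$, the likelihood of the exploration up to time $t\le T$ is proportional to
\[
\I_{\{\sigma\equiv+1\text{ on }A_t\}}\exp\Big(-\int_0^t(1+\sigma_{x_s})\,ds\Big).
\]
The time spent at a site $x\notin A_t$ is $\sum_{y\in A_t}\ell_{yx}(t)$. Bayes' formula therefore gives the stated form of $\mu_t$. The bound $r_t\ge1$ follows from \eqref{eq:griffiths}, and the symmetry of $\mu_T$ follows from $h_T\equiv0$. The same formula shows that $\frac{d}{dt}\mu_t(g)=-\Cov_{\mu_t}(g,\sigma_{x_t})$ between jumps, and that $\mu_t=\nu_t$ at a jump. With \eqref{eq:tilt}, this is \eqref{eq:filter}.
\end{proof}

Call a bounded $(\F_t)$-predictable process $a$ on $(0,T]$ a \emph{source}. Its martingale and its norm are
\[
m_t=\int_0^ta_s\,dQ_s,\qquad \|a\|^2=\E^+\!\int a_t^2\,r_t\,dt=\E^+\!\int a_t^2\,dW_t=\E^+[m_T^2].
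\]
To a source we associate processes $\psi$ and $u$ by solving, along each path,
\begin{equation}\label{eq:volterra}
\psi_t=a_t+u_t,\qquad u_t=\frac1{r_t}\int_0^t\Cov_{\mu_{t-}}(\sigma_{x_s},\sigma_{x_t})\,\psi_s\,ds .
\end{equation}
By Lemma~\ref{lem:posterior} and \eqref{eq:griffiths}, the kernel of this Volterra equation takes values in $[0,1]$. Its Neumann series gives a unique bounded solution, which is predictable. We call $u=u(a)$ the \emph{response} to $a$. The series also shows the following.
\begin{itemize}
\item[(R1)] The map $a\mapsto u(a)$ is linear.
\item[(R2)] If $a\ge0$, then $u(a)\ge0$. Hence $|u(a)|\le u(|a|)$ for every source.
\item[(R3)] On a path where $a$ vanishes on $(0,t]$, so does $u(a)$.
\end{itemize}
Finally, set
\[
L_t(\sigma)=\int_0^t\psi_s\,\sigma_{x_s}\,ds,\qquad Z_t(\sigma)=L_t(\sigma)-\mu_t(L_t),\qquad
R_t=\int_0^t\psi_s\big(dW_s-(1+\sigma_{x_s})\,ds\big).
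\]
Here $L_t$ is a linear function of the spins with $\F_t$-measurable coefficients. By \eqref{eq:tilt}, equation \eqref{eq:volterra} says that
\begin{equation}\label{eq:umean}
u_t=\nu_t(L_t)-\mu_{t-}(L_t)=\nu_t(Z_{t-}).
\end{equation}
The choice of $\psi$ is explained by the next lemma. It allows us to replace $m_T$, a function of the exploration, by $Z_T$, an odd function of the unexplored spins.

\begin{lemma}\label{lem:duality}
For every source, $R_t=m_t-Z_t$. Consequently, for every $f:\Omega\to\mathbb R$,
\begin{equation}\label{eq:duality}
\E^+[f(\sigma)\,m_T]=\E^+[f(\sigma)\,Z_T].
\end{equation}
Furthermore,
\begin{equation}\label{eq:Zbound}
\E^+\Big[\frac{Z_T^2}{W_T}\Big]\le\E^+\!\int\frac{\psi_t^2}{W_{t-}}\,dW_t .
\end{equation}
\end{lemma}
\begin{proof}
The coefficients of $L_t$ are absolutely continuous in $t$. By \eqref{eq:filter} and \eqref{eq:umean},
\[
d\big(\mu_t(L_t)\big)=\psi_t(r_t-1)\,dt+u_t\,dQ_t .
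\]
Hence
\begin{equation}\label{eq:dZ}
dZ_t=\psi_t(1+\sigma_{x_t}-r_t)\,dt-u_t\,dQ_t .
\end{equation}
Since $dR_t=\psi_t\,dQ_t-\psi_t(1+\sigma_{x_t}-r_t)\,dt$, we get $dR_t+dZ_t=a_t\,dQ_t$. This proves the first claim. The process $R$ is a $(\mathcal G_t)$-martingale started at $0$, and $\sigma$ is $\mathcal G_0$-measurable. Thus $\E^+[f(\sigma)R_T]=0$, which is \eqref{eq:duality}.

Since $\E^+[Z_T\mid\F_T]=0$, we have $\E^+[R_T^2\mid\F_T]=m_T^2+\E^+[Z_T^2\mid\F_T]$. It is therefore enough to bound $\E^+[R_T^2/W_T]$. As $W$ is nondecreasing,
\[
d\Big(\frac{R_t^2}{W_t}\Big)\le\frac{d(R_t^2)}{W_{t-}}=\frac{2R_{t-}\,dR_t+\psi_t^2\,dW_t}{W_{t-}} .
\]
Integrating and taking expectations gives \eqref{eq:Zbound}.
\end{proof}

\subsection{The third cumulant and the size of the response}\label{sec:cumulant}
Gronwall's inequality applied to \eqref{eq:volterra} would only give an exponential bound on $u$. The following identity gives much more. Let $V_t=\mu_t(Z_t^2)$ and $\kappa_t=\mu_t(Z_t^3)$ be the second and third cumulants of $L_t$ under $\mu_t$.

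\begin{lemma}\label{lem:cubic}
Let $\tau\le T$ be an $(\F_t)$-stopping time, and let $a$ be a source that vanishes after $\tau$. Then
\begin{align}
\E^+[V_\tau]&=\E^+\!\int_0^\tau(u_t^2+2a_tu_t)\,r_t\,dt,\label{eq:second}\\
\E^+\!\int_0^T(2u_t^3+3a_tu_t^2)\,r_t\,dt&=3\,\E^+\!\int_0^\tau m_{t-}(u_t^2+2a_tu_t)\,r_t\,dt-3\,\E^+[m_\tau V_\tau].\label{eq:third}
\end{align}
\end{lemma}
\begin{proof}
Let $V_t^+$ and $\kappa_t^+$ be the second and third cumulants of $L_t$ under $\nu_t$. They are predictable, and they are the values taken by $V_t$ and $\kappa_t$ if $W$ jumps at $t$.

We first compute between jumps, omitting the index $t$ except on the measures. By \eqref{eq:umean},
\[
\nu_t(Z)=u,\qquad \nu_t(Z^2)=V^++u^2,\qquad\nu_t(Z^3)=\kappa^++3uV^++u^3 .
\]
By \eqref{eq:dZ}, $\dot Z=\psi(\sigma_x-\mu_t(\sigma_x))+ru$ for almost every $t$. Using \eqref{eq:tilt} and \eqref{eq:filter}, we obtain
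\begin{align*}
\dot V&=2\mu_t(Z\dot Z)-r\big(\nu_t(Z^2)-V\big)\\
&=2r\psi u-r(V^++u^2-V)\\
&=r(u^2+2au)-r(V^+-V),\\[4pt]
\dot\kappa&=3\mu_t(Z^2\dot Z)-r\big(\nu_t(Z^3)-\kappa\big)\\
&=3r\psi(V^++u^2-V)+3ruV-r(\kappa^++3uV^++u^3-\kappa)\\
&=r\big(2u^3+3au^2+3a(V^+-V)\big)-r(\kappa^+-\kappa).
\end{align*}
Put $\delta_t=V_t^+-V_{t-}$. Including the jumps, we have
\begin{align}
dV_t&=(u_t^2+2a_tu_t)\,r_t\,dt+\delta_t\,dQ_t,\label{eq:dV}\\
d\kappa_t&=(2u_t^3+3a_tu_t^2+3a_t\delta_t)\,r_t\,dt+(\kappa_t^+-\kappa_{t-})\,dQ_t.\label{eq:dk}
\end{align}
Equation \eqref{eq:second} follows from \eqref{eq:dV} and $V_0=0$. We have $\kappa_0=0$, and also $\kappa_T=0$ by the symmetry of $\mu_T$. So \eqref{eq:dk} gives
\[
\E^+\!\int_0^T(2u_t^3+3a_tu_t^2)\,r_t\,dt=-3\,\E^+\!\int_0^\tau a_t\delta_t\,r_t\,dt .
\]
Finally, $d(m_tV_t)=m_{t-}\,dV_t+V_{t-}\,dm_t+a_t\delta_t\,dW_t$. Therefore
\[
\E^+[m_\tau V_\tau]=\E^+\!\int_0^\tau\big(m_{t-}(u_t^2+2a_tu_t)+a_t\delta_t\big)\,r_t\,dt .
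\]
The last two displays give \eqref{eq:third}.
\end{proof}

The left side of \eqref{eq:third} is cubic in $u$ and runs over the whole exploration. When $m$ is bounded, the right side is only quadratic in $u$ and stops when the source does. To use this, define
\[
X(a)=\Big(\int|u_t(a)|^3\,dW_t\Big)^{1/3}.
\]
This is the $\ell^3$ norm of the response at the jump times. By (R1) it is subadditive in $a$ along each path. For an integer $n\ge1$, an \emph{$n$-interval} is an interval $(\rho,\tau]$, where $\rho\le\tau\le T$ are $(\F_t)$-stopping times with $W_\tau-W_\rho\le n$.

\begin{lemma}\label{lem:atom}
Let $a\ge0$ be a source that vanishes outside an $n$-interval $(\rho,\tau]$. Suppose that, for a constant $\lambda>0$, we have $m_{t-}\le\lambda$ for all $t\le\tau$ and $m_\tau\ge-\lambda$. Then
\[
\E^+[X(a)^3]\le36\,n\lambda^3\,\PP^+(\rho<\tau)+9\lambda\|a\|^2 .
\]
\end{lemma}
\begin{proof}
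By (R2) and (R3), $u$ is nonnegative and vanishes on $(0,\rho]$. Since $V_\tau\ge0$, Lemma~\ref{lem:cubic} gives
\[
\E^+\!\int_0^T(2u^3+3au^2)\,r\,dt\le6\lambda\,\E^+\!\int_\rho^\tau(u^2+2au)\,r\,dt .
\]
For $u,a\ge0$ we have
\[
6\lambda u^2\le u^3+32\lambda^3,\qquad 12\lambda au\le3au^2+12\lambda^2a\le3au^2+4\lambda^3+9\lambda a^2 .
\]
Indeed, these three inequalities are $(u-4\lambda)^2(u+2\lambda)\ge0$, $3a(u-2\lambda)^2\ge0$ and $\lambda(2\lambda-3a)^2\ge0$. Absorbing the terms $u^3$ and $3au^2$ into the left side, we find
\[
\E^+[X(a)^3]=\E^+\!\int_0^Tu^3\,r\,dt\le36\lambda^3\,\E^+\!\int_\rho^\tau r\,dt+9\lambda\|a\|^2 .
\]
To conclude, note that $\E^+\int_\rho^\tau r\,dt=\E^+[W_\tau-W_\rho]\le n\,\PP^+(\rho<\tau)$.
\end{proof}

We now remove the bound on $m$ by cutting the source at the times when $|m|$ first reaches the successive powers of $2$.

\begin{lemma}\label{lem:L2}
If a source $a\ge0$ vanishes outside an $n$-interval $(\rho,\tau]$, then
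\[
\E^+[X(a)^2]^{1/2}\le75\,n^{1/3}\|a\| .
\]
\end{lemma}
\begin{proof}
If $\|a\|=0$, then $u=0$ almost surely. So we may assume that $\|a\|=1$. Let $B=\max\{1,\sup_t|m_t|\}$. Doob's inequality gives $\E^+[B^2]\le5$. Define
\[
T_0=\rho,\qquad T_l=\tau\wedge\inf\{t:|m_t|\ge2^l\}\quad(l\ge1),\qquad a^{[l]}=a\,\I_{(T_l,T_{l+1}]} .
\]
Since $m$ is bounded, $T_l=\tau$ for large $l$. Hence $a=\sum_{l\ge0}a^{[l]}$ is a finite sum, and $\sum_l\|a^{[l]}\|^2=1$.

Let $E_l=\{T_l<T_{l+1}\}$ and $X_l=X(a^{[l]})$. Outside $E_l$ the source $a^{[l]}$ vanishes, and so do its martingale and $X_l$. On $E_l$ we have $2^l\le B$, and $|m_t|<2^{l+1}$ for $T_l\le t<T_{l+1}$. The jumps of $m$ are nonnegative because $a\ge0$, so also $m_{T_{l+1}}\ge-2^{l+1}$ on $E_l$. The martingale of $a^{[l]}$ is $m_{t\wedge T_{l+1}}-m_{t\wedge T_l}$. It therefore satisfies the hypotheses of Lemma~\ref{lem:atom} on the $n$-interval $(T_l,T_{l+1}]$, with $\lambda=2^{l+2}$.

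Put $U=\sum_l2^{-l}X_l^3$. Since $\sum_l4^l\,\I_{E_l}\le\frac43B^2$,
\[
\E^+[U]\le2304\,n\sum_l4^l\,\PP^+(E_l)+36\le2304\,n\cdot\frac{20}{3}+36\le15400\,n .
\]
By H\"older's inequality, along each path,
\[
X(a)\le\sum_{l:\,2^l\le B}X_l\le U^{1/3}\Big(\sum_{l:\,2^l\le B}2^{l/2}\Big)^{2/3}\le(2+\sqrt2)^{2/3}\,U^{1/3}B^{1/3}.
\]
A second application of H\"older's inequality gives
\[
\E^+[X(a)^2]^3\le(2+\sqrt2)^4\,\E^+[U]^2\,\E^+[B^2]\le136\cdot15400^2\cdot5\,n^2\le75^6\,n^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hardy}
For every source $a$,
\[
\E^+\Big[\frac{Z_T^2}{|C_v|}\Big]\le365^2\,\|a\|^2 .
\]
\end{theorem}
\begin{proof}
We claim that
\begin{equation}\label{eq:hardy}
\Big(\E^+\!\int\frac{u_t^2}{W_{t-}}\,dW_t\Big)^{1/2}\le364\,\|a\| .
\end{equation}
Since $\psi=a+u$, $W\ge1$ and $W_T=|C_v|$, the theorem follows from \eqref{eq:hardy}, \eqref{eq:Zbound} and the triangle inequality.

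By (R2), it suffices to prove \eqref{eq:hardy} for $a\ge0$. For $j\ge0$ let
\[
\theta_j=T\wedge\inf\{t:W_t\ge2^j\},\qquad I_j=(\theta_j,\theta_{j+1}],\qquad a^{(j)}=a\,\I_{I_j}.
\]
The intervals $I_j$ partition $(0,T]$. Each $I_j$ is a $2^j$-interval on which $W_{t-}\ge2^j$. By (R1) and (R3), $u=\sum_{j\le i}u(a^{(j)})$ on $I_i$. H\"older's inequality over the at most $2^i$ jumps in $I_i$ gives
\[
\Big(\int_{I_i}\frac{u_t^2}{W_{t-}}\,dW_t\Big)^{1/2}\le2^{-i/2}\,2^{i/6}\Big(\int_{I_i}u_t^3\,dW_t\Big)^{1/3}\le2^{-i/3}\sum_{j\le i}X(a^{(j)}).
\]
By Lemma~\ref{lem:L2} and Minkowski's inequality,
\[
\Big(\E^+\!\int_{I_i}\frac{u_t^2}{W_{t-}}\,dW_t\Big)^{1/2}\le75\sum_{j\le i}2^{-(i-j)/3}\,\|a^{(j)}\| .
\]
Take the $\ell^2$ norm in $i$ and apply Young's convolution inequality. Since $\sum_j\|a^{(j)}\|^2=\|a\|^2$ and $75/(1-2^{-1/3})<364$, this gives \eqref{eq:hardy}.
\end{proof}

\subsection{The Poincar\'e inequality for the Wolff dynamics}
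From now on $K=35000$, so that $K\ge365^2/4$. We first show that the variance explained by one cluster is controlled by the effect of flipping that same cluster.

\begin{theorem}\label{thm:one}
For every ferromagnet, every site $v$ and every $f:\Omega\to\mathbb R$,
\begin{equation}\label{eq:one}
\Var\big(\E[f\mid C_v,\sigma_v]\big)\le K\,\E\big[|C_v|\,(\nabla_{C_v}f)^2\big].
\end{equation}
\end{theorem}
\begin{proof}
Split $f$ into its even and odd parts under $\sigma\mapsto-\sigma$. The law $\PP$ is invariant under $(\sigma,\omega)\mapsto(-\sigma,\omega)$, so the cross terms vanish on both sides of \eqref{eq:one}. We may thus treat the two parts separately.

Let $f$ be odd. Then $\E[f\mid C_v=A,\sigma_v=s]$ is odd in $s$. By (P2), the law of $\sigma^A$ given $\{C_v=A,\sigma_v=s\}$ is the law of $\sigma$ given $\{C_v=A,\sigma_v=-s\}$. Hence
\[
\E[f\mid C_v,\sigma_v]=\tfrac12\,\E[\nabla_{C_v}f\mid C_v,\sigma_v],
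\]
and Jensen's inequality gives \eqref{eq:one} with the constant $1/4$.

Let $f$ be even. Neither side of \eqref{eq:one} changes if we condition on $\sigma_v=+1$. By Lemma~\ref{lem:posterior}, $\mu_T$ depends only on $C_v$, so $\E^+[f\mid C_v]=\mu_T(f)$. Choose the source
\[
a_t=\nu_t(f)-\mu_{t-}(f).
\]
By \eqref{eq:filter}, $m_T=\mu_T(f)-\mu_0(f)$. The left side of \eqref{eq:one} therefore equals $\|a\|^2$, and \eqref{eq:duality} gives
\[
\|a\|^2=\E^+[m_T^2]=\E^+[f\,m_T]=\E^+[f\,Z_T].
\]
The map $\sigma\mapsto-\sigma^{C_v}$ flips the spins outside $C_v$. It preserves $\mu_T$ and changes the sign of $Z_T$. Since $f$ is even, it sends $f(\sigma)$ to $f(\sigma^{C_v})$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:hardy},
\[
\|a\|^2=\tfrac12\,\E^+\big[Z_T\,\nabla_{C_v}f\big]\le\frac{365}{2}\,\|a\|\;\E^+\big[|C_v|(\nabla_{C_v}f)^2\big]^{1/2}.
\]
This proves \eqref{eq:one}.
\end{proof}

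\begin{theorem}\label{thm:main}
For every zero-field ferromagnet with $N$ spins and every $f:\Omega\to\mathbb R$,
\begin{equation}\label{eq:main}
\Var_\mu(f)\le K\,\E\sum_C|C|\,(\nabla_Cf)^2=2KN\,\mathcal E_{\PW}(f).
\end{equation}
Consequently,
\[
\frac{N}{2\min_i\chi_i}\le\CPI(\PW)\le2KN .
\]
\end{theorem}
\begin{proof}
We prove the inequality in \eqref{eq:main} by induction on the number of spins. It is trivial for the empty system. Fix a site $v$ and write
\[
\Var_\mu(f)=\Var\big(\E[f\mid C_v,\sigma_v]\big)+\E\big[\Var(f\mid C_v,\sigma_v)\big].
\]
By Theorem~\ref{thm:one}, the first term is at most $K\,\E[|C_v|(\nabla_{C_v}f)^2]$. Given $(C_v,\sigma_v)$, property (P2) says that the rest of the system is a zero-field ferromagnet with fewer spins. Its clusters are the clusters of $\omega$ other than $C_v$. By induction, the second term is at most $K\,\E\sum_{C\ne C_v}|C|(\nabla_Cf)^2$. Adding the two bounds proves the inequality. The equality in \eqref{eq:main} is \eqref{eq:dirichlet}.

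For the lower bound take $f(\sigma)=\sigma_i$. Then $\Var_\mu(f)=1$ and $\mathcal E_{\PW}(f)=2\,\E|C_i|/N=2\chi_i/N$.
\end{proof}

\begin{remark}
The order $N$ is exact whenever $\min_i\chi_i$ stays bounded. At $J\equiv0$ we have $\CPI(\PW)=N/2$. We have not tried to optimize $K$, and we do not know whether $\CPI(\PW)\le N/2$ for every ferromagnet.
\end{remark}

\begin{remark}\label{rem:earlier}
The Dirichlet form of the Swendsen--Wang kernel $P_{\mathrm{SW}}$ is $\E\,\Var(f\mid\omega)$. By (P1) and the Efron--Stein inequality, it is at most $\frac14\E\sum_C(\nabla_Cf)^2$. Hence $\CPI(\PW)\le\frac N2\,\CPI(P_{\mathrm{SW}})$. With \cite{FGZ,Ull}, this gives the bound $O(N^2|E|)$ quoted in the introduction. This comparison cannot yield Theorem~\ref{thm:main}, because the Swendsen--Wang dynamics itself slows down at criticality \cite{LS}. The weights $|C|$ in \eqref{eq:main} compensate for that slowing down.
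\end{remark}

\begin{remark}
Theorem~\ref{thm:main} has no log-Sobolev counterpart that is uniform in the couplings. For $N=2$, let $f=\I_{\{\sigma_1\ne\sigma_2\}}$ and $\varepsilon=\mu(f)$. The entropy of $f^2$ is $\varepsilon\log(1/\varepsilon)$, while $\mathcal E_{\PW}(f)\le\varepsilon$, and $\varepsilon\to0$ as $J_{12}\to\infty$. We leave open whether a modified log-Sobolev inequality holds with constant $O(N)$.
\end{remark}

A stationary Wolff step flips $\chi$ spins on average. The relaxation time counted in spin updates is therefore $\chi\,\CPI(\PW)$.

\begin{corollary}\label{cor:work}
For any zero-field ferromagnet, let $P$ be a $\mu$-reversible kernel that changes at most one spin per step. Then
\[
\chi\,\CPI(\PW)\le2KN\chi\le4K\,\CPI(P).
\]
\end{corollary}
\begin{proof}
The first inequality is Theorem~\ref{thm:main}. The second is the classical test with the magnetization $f=\sum_i\sigma_i$ (see \cite{Hal}): we have $\Var_\mu(f)=N\chi$ and $\mathcal E_P(f)\le2$.
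\end{proof}

\begin{remark}
In sweeps of $N$ spin updates, the relaxation time of the Wolff dynamics is at most $2K\chi$. In the language of critical exponents, this reads $z_{\mathrm W}\le\gamma/\nu$. For the critical nearest-neighbor model in an $L\times L$ box with free boundary conditions, $\chi=O(L^{7/4})$ by the decay of the two-point function \cite{DHN}, so $z_{\mathrm W}\le7/4$. For the Glauber dynamics, $z\ge2$ is proved in \cite{MSW}. Simulations \cite{Wolff,TBK} indicate a much smaller value of $z_{\mathrm W}$, and we do not claim that Theorem~\ref{thm:main} is sharp at criticality.
\end{remark}

Standard spectral arguments now control ergodic averages and convergence in total variation.

\begin{corollary}\label{cor:avg}
For any zero-field ferromagnet, let $(Y_k)_{k\ge1}$ be the Wolff dynamics started from $\mu$. Then, for every $f:\Omega\to\mathbb R$ and $M\ge1$,
\[
\E\Big[\Big(\frac1M\sum_{k=1}^Mf(Y_k)-\mu(f)\Big)^2\Big]\le\frac{4KN}{M}\,\Var_\mu(f).
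\]
Moreover, the lazy kernel $\bar P=(I+\PW)/2$ satisfies
\[
\|\bar P^k(\sigma,\cdot)-\mu\|_{\mathrm{TV}}\le\tfrac12\,\mu(\sigma)^{-1/2}e^{-k/(4KN)},\qquad\sigma\in\Omega .
\]
In particular, the lazy chain started from the all-plus configuration mixes in $O(N^2)$ steps, uniformly in the couplings.
\end{corollary}
\begin{proof}
Expand $f-\mu(f)$ in an orthonormal eigenbasis of $\PW$. In the mean square, the squared coefficient of an eigenfunction with eigenvalue $\lambda$ is multiplied by $M^{-2}s(\lambda)$, where
\[
s(\lambda)=M+2\sum_{d=1}^{M-1}(M-d)\lambda^d .
\]
If $\lambda\ge0$, then $s(\lambda)\le2M/(1-\lambda)\le4KNM$ by Theorem~\ref{thm:main}. If $\lambda<0$, the sum over $d$ is alternating with terms of decreasing modulus, so $s(\lambda)\le M$. This proves the first bound.

The nontrivial eigenvalues of $\bar P$ lie in $[0,1-1/(4KN)]$. The second bound is then the usual $L^2$ estimate \cite[Chapter 12]{LP}. Finally, the all-plus configuration maximizes $\mu$, so its probability is at least $2^{-N}$.
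\end{proof}

\section{Application to the condensation of eigen microstate}\label{sec:app}
\subsection{Background and motivation}
Let $Y_1,\dots,Y_M$ be successive states of the Wolff dynamics started from $\mu$, viewed as column vectors. The sample covariance matrix and its mean are
\[
\K=\frac1{MN}\sum_{k=1}^MY_kY_k^{T},\qquad \hat\K_{ij}=\frac1N\,\mu(\sigma_i\sigma_j).
\]
Both are positive semidefinite with trace $1$. We list eigenvalues in decreasing order, $\lambda_1\ge\dots\ge\lambda_N$. In \cite{Hu,Sun}, the failure of $\lambda_1(\K)$ to vanish for large $M$ and $N$ is called condensation of eigen microstate, and it is proposed as a signature of a phase transition. The classical signature is long-range order, that is, the failure of
\[
\varrho=\mu\Big(\Big(\frac1N\sum_{i=1}^N\sigma_i\Big)^2\Big)=\frac\chi N
\]
to vanish. To identify the two, one must rule out a large eigenvalue caused only by correlations between successive samples.

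\subsection{Spectral estimation under the double limit}
\begin{theorem}\label{thm:cond}
For every zero-field ferromagnet and every $M\ge1$, the stationary Wolff samples satisfy
\begin{equation}\label{eq:HW}
\E\sum_{i=1}^N\big(\lambda_i(\K)-\lambda_i(\hat\K)\big)^2\le\frac{4KN}{M}.
\end{equation}
Along any sequence of zero-field ferromagnets and sample sizes with $M/N\to\infty$, the following hold.
\begin{enumerate}
\item $\lambda_1(\K)\to0$ in $L^2$ if and only if $\varrho\to0$.
\item If the couplings of each system are invariant under a transitive group of permutations of its sites, then $\lambda_1(\K)-\varrho\to0$ in $L^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Corollary~\ref{cor:avg} with $f=\sigma_i\sigma_j$ gives $\E(\K_{ij}-\hat\K_{ij})^2\le4K/(MN)$. Summing over $i$ and $j$, we obtain $\E\|\K-\hat\K\|_{\mathrm F}^2\le4KN/M$ for the Frobenius norm. The Hoffman--Wielandt inequality gives \eqref{eq:HW}.

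Testing $\hat\K$ on a constant vector gives $\lambda_1(\hat\K)\ge\varrho$. Since $0\le\mu(\sigma_i\sigma_j)\le1$, we also have $\lambda_1(\hat\K)^2\le\|\hat\K\|_{\mathrm F}^2\le\varrho$. Together with \eqref{eq:HW}, these bounds prove the first assertion. In the transitive case, $\hat\K$ has nonnegative entries and all its row sums equal $\varrho$. Hence $\lambda_1(\hat\K)=\varrho$, which proves the second assertion.
\end{proof}

\begin{remark}\label{rem:sharp}
The condition $M/N\to\infty$ cannot be weakened in general. Take $J\equiv0$, so that $\varrho=1/N$. Each step flips one spin, so $Y_k^TY_1\ge N/2$ whenever $k-1\le N/4$. Therefore
\[
\lambda_1(\K)\ge\frac1N\,Y_1^T\K Y_1=\frac1{MN^2}\sum_{k=1}^M(Y_k^TY_1)^2\ge\min\Big\{\frac14,\frac{N}{16M}\Big\}.
\]
If $M=O(N)$, the largest eigenvalue does not vanish even for independent spins.
\end{remark}

\subsection{Consistency with simulations}
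The simulations in \cite{Hu,Sun} concern the nearest-neighbor model in dimensions one, two and three. On the torus $(\mathbb Z/L\mathbb Z)^d$ this model is transitive. By Theorem~\ref{thm:cond}, in every dimension and at every positive temperature, the largest eigenvalue computed from $M\gg L^d$ stationary Wolff samples agrees asymptotically with the mean square magnetization per site. The error in $L^2$ is $O(\sqrt{L^d/M})$, uniformly in the temperature and in particular through the critical point. For runs of this length, condensation of eigen microstate is the same phenomenon as long-range order.

\end{document}
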